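\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\pf}{\noindent--\textit{Proof}--\\}
\newcommand{\QED}{\hfill\textit{Q.E.D.}\medskip}

\title{Superefficient and Asymptotically Minimax Discretization of a Continuous Distribution with a Bounded Number of Endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheena showed that when sample percentiles divide an unknown continuous distribution into $p+1$ intervals of prescribed probabilities, the $f$-divergence risk is $p/(2n)+o(n^{-1})$ for every distribution. We ask how far this can be improved if a cell may be a union of intervals, the total number of endpoints being bounded. The maximal risk cannot be improved to the first order. Nevertheless, for rational cell probabilities and a compact part of a parametric family that is regular to the order $k\geq2$, we construct a randomized method whose risk is $O((\log n/n)^k)$ on that part and at most $p/(2n)+o(n^{-1})$ uniformly over all continuous distributions. Thus superefficiency in the rate has no first-order price. With fewer than $2p$ endpoints this is impossible, even at a single distribution. For two equiprobable cells we find the exact number of endpoints needed, under a Chebyshev condition on the family. For two such cells and the normal family, $L\geq2$ endpoints allow the exponent $k=\lfloor L/2\rfloor$ and no larger one. The main tool is an inequality for a stationary Gaussian process with an arbitrary drift.
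\end{abstract}
\noindent
MSC(2020) \textit{Subject Classification}: Primary 62C20; Secondary 62G30, 60G15

\section{Introduction}

A continuous distribution on the real line is often summarized by a few cells of known probability. Let $X_1,\ldots,X_n$ be i.i.d. with an unknown continuous distribution $F$, the ``mother distribution'' in the terminology of Sheena \cite{Sheena}. Fix $p\geq1$ and positive numbers $m_0,\ldots,m_p$ with sum one. A \textit{method with $L$ endpoints} cuts the line at no more than $L$ points and assigns each of the resulting intervals to one of the cells $C_0,\ldots,C_p$. It may use the sample and auxiliary randomization. A method is defined for every large $n$, and $L$ does not depend on $n$. The aim is to make the true probability $\hat m_i\triangleq F(C_i)$ close to $m_i$.

As in \cite{Sheena}, the loss and the risk are
\[
D_f\triangleq\sum_{i=0}^p m_i\,f\Bigl(\frac{\hat m_i}{m_i}\Bigr),\qquad ED(F)\triangleq E_F[D_f].
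\]
We assume that $f$ is convex and twice continuously differentiable on $(0,\infty)$, that $f(1)=f'(1)=0$ and $f''(1)=1$, and that $f(x)$ is bounded by a power of $1/x$ as $x\to0$. We put $f(0)\triangleq f(0+)$. All $\alpha$-divergences and their symmetrizations are included. With $\chi^2\triangleq\sum_i(\hat m_i-m_i)^2/m_i$, we have
\begin{equation}\label{chi}
D_f\geq c\chi^2\ \text{ for some $c>0$},\qquad D_f/\chi^2\to1/2\ \text{ as $\chi^2\to0$}.
\end{equation}

The moving interval method has $L=p$ and uses order statistics as the endpoints. Sheena \cite{Sheena} showed that its risk is free of $F$ and has the main term $p/(2n)$, as for intervals fixed in advance, and compared the two methods through the next term. The main term was extended to random vectors in \cite{Sheena2}. We will see that no fixed $L$ lowers this term for all $F$ uniformly. Hence we call a method \textit{asymptotically minimax} if
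\begin{equation}\label{minimax}
\sup_F ED(F)\leq\frac{p}{2n}+o(n^{-1}),
\end{equation}
where the supremum is over all continuous distributions.

Now suppose that we have a parametric model for $F$ which we do not fully trust. Can a method satisfy \eqref{minimax} and be much more accurate on the model? Experience with a fixed estimand suggests that it cannot. For a regular scalar parameter, superefficiency at one point raises the maximal risk nearby (Le Cam \cite{LeCam}, H\'ajek \cite{Hajek}). In three or more dimensions the shrinkage of James and Stein \cite{JS} avoids this, but it gains only a constant factor.

In discretization, however, the statistician chooses the cells whose probabilities are at stake. We show that this freedom changes the answer. For rational $m_i$'s and a sufficiently regular model, a bounded number of endpoints gives \eqref{minimax} together with any prescribed polynomial rate on a compact part of the model (Theorems \ref{th_unif} and \ref{th_model}). With too few endpoints, the same gain forces $n\sup_FED(F)\to\infty$ (Theorem \ref{th_low}). For two equiprobable cells and the normal family, the risk $o(n^{-1})$ on the model is compatible with \eqref{minimax} for four endpoints, and not for three. We know of no earlier result of this kind for discretization.

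The gain on the model comes from classical ideas. A few cuts can divide several measures simultaneously (Hobby and Rice \cite{HR}, Alon \cite{Alon}; see Karlin and Studden \cite{KS} for Chebyshev systems). Hence the cells can be made insensitive to the parameter, in the spirit of the orthogonality of Neyman \cite{Neyman}. Among such cells we look for those with the right sample frequencies. The difficulty is \eqref{minimax}. The equations for the frequencies may have many roots, and a root selected by the data may lie where the sampling error is unusually large. We prove that one particular selection has no such cost.

Section \ref{main} contains the results and the main proofs. Three auxiliary lemmas are proved in the Appendix.

\section{Main Result}\label{main}

We first solve the selection problem for a Gaussian process (Section \ref{root}). We then construct the method (Section \ref{cells}), prove the lower bounds (Section \ref{lower}), and compare the two sides (Section \ref{compare}). We write $\T$ for the circle $[0,1)$ with addition modulo one, and $|A|$ for the Lebesgue measure of $A$. The letters $c,C$ denote positive constants.

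\subsection{Choice of a Root}\label{root}

Think of $\mu'(t)$ as the true imbalance of a cell indexed by $t\in\T$, and of $\mu'(t)+Z(t)$ as the observed imbalance. At a root of the latter, the true imbalance is $-Z(t)$. We choose the root that maximizes the integral of the observed imbalance. This is the equal-area rule that also selects the physical solution of the inviscid Burgers equation (Hopf \cite{Hopf}).

\begin{lemm}\label{gauss}
Let $Z$ be a centered stationary Gaussian process on $\T$ with continuous paths and unit variance. Suppose that $\int_0^1Z=0$ and that $\int_0^1Z(t)\cos 2\pi t\,dt$ has positive variance. For a nonrandom continuous function $\mu$ on $\T$, put
\[
S(t)\triangleq\mu(t)+\int_0^tZ,\qquad \mathcal M_\epsilon\triangleq\{t: S(t)\geq\max S-\epsilon\}.
\]
Then $S$ has almost surely a unique maximizer $\hat t$, and
\begin{equation}\label{key}
E[Z(\hat t)^2]\leq1,\qquad E\Bigl[\sup_{t\in\mathcal M_\epsilon}Z(t)^2\Bigr]\leq1+\eta(\epsilon),
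\end{equation}
where $\eta$ does not depend on $\mu$ and $\eta(\epsilon)\to0$ as $\epsilon\to0$.
\end{lemm}

The uniqueness is well known (Kim and Pollard \cite{KP}; for near-maximizers see also Ota \cite{Ota}). The point of the lemma is the constant one in \eqref{key}. We obtain it by Gaussian integration by parts with replicas, a technique from spin glass theory (Talagrand \cite{Tal}).
\medskip

\pf
Let $V$ be the primitive of $Z$ with $\int_0^1V=0$. We may replace $S$ by $\mu+V$. The process $V$ is stationary, and its covariance function $\rho$ is even. Therefore
\[
c(t,s)\triangleq E[Z(t)V(s)]=\rho'(t-s)=-c(s,t).
\]
For $\lambda>0$ let $\pi$ be the probability density on $\T$ proportional to $e^{\lambda S}$. Fix $t$ and write $V(s)=Z(t)c(t,s)+V^\perp(s)$, where $V^\perp$ is independent of $Z(t)$. Since $c(t,t)=0$, two integrations by parts in the variable $Z(t)$ give
\[
E[(Z(t)^2-1)\pi(t)]=\lambda^2E\Bigl[\pi(t)\Bigl\{2\Bigl(\int c(t,s)\pi(s)ds\Bigr)^2-\int c(t,s)^2\pi(s)ds\Bigr\}\Bigr].
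\]
Let $\langle\cdot\rangle$ denote the average over independent $t_1,t_2,t_3$ with density $\pi$, and put $c_{ij}\triangleq c(t_i,t_j)$. Integrating over $t$ and using $c_{ij}=-c_{ji}$, we obtain
\begin{equation}\label{replica}
E\langle Z(t_1)^2\rangle-1=\lambda^2E\langle2c_{12}c_{13}-c_{12}^2\rangle
=-\frac{\lambda^2}{3}E\bigl\langle(c_{12}+c_{23}+c_{31})^2\bigr\rangle\leq0.
\end{equation}

Next put $e(t)\triangleq(\cos2\pi t,\sin2\pi t)$. By stationarity $V(t)=\xi\cdot e(t)+V^\circ(t)$, where $\xi\sim N_2(0,\sigma^2I)$ is independent of $V^\circ$, and $\sigma>0$ by assumption. Given $V^\circ$, the maximum of $S$ is a $1$-Lipschitz function $\Psi(\xi)$. For $t,t'\in\mathcal M_\epsilon$ and $w\in\R^2$,
\[
w\cdot(e(t)-e(t'))\leq\Psi(\xi+w)+\Psi(\xi-w)-2\Psi(\xi)+2\epsilon.
\]
The convolution of $\Psi$ with the density of $\xi$ has second derivatives bounded by $C/\sigma$. Hence the right-hand side has expectation at most $C|w|^2+2\epsilon$. Taking $w=(\sqrt\epsilon,0)$ and $w=(0,\sqrt\epsilon)$, we get $E[\operatorname{diam}\mathcal M_\epsilon]\leq C\sqrt\epsilon$, with $C$ free of $\mu$.

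In particular $\hat t$ is unique. As $\lambda\to\infty$, $\pi$ concentrates at $\hat t$, so \eqref{replica} and Fatou's lemma give the first inequality. If $\omega$ is the modulus of continuity of $Z^2$, then
\[
\sup_{\mathcal M_\epsilon}Z^2\leq Z(\hat t)^2+\omega(\epsilon^{1/4})+\|Z\|_\infty^2\,1\{\operatorname{diam}\mathcal M_\epsilon>\epsilon^{1/4}\}.
\]
The last event has probability at most $C\epsilon^{1/4}$, and $\|Z\|_\infty$ has finite moments of all orders. This gives the second inequality.\QED

Other roots can be worse. Let $Z(t)=2\{W(t+1/2)-W(t)\}$, where $W$ is a Brownian bridge extended periodically. Then $Z(1/8)$ and $Z(3/8)$ are independent. Let $\mu'$ be very large on $[0,3/8)$ except for a narrow dip to the value $1$ at $1/8$, and let it fall steeply to very negative values at $3/8$. In the limit, the first root is $1/8$ if $Z(1/8)<-1$, and $3/8$ otherwise. The second moment of $Z$ at this root is $1+(2\pi e)^{-1/2}\doteqdot1.24$.

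\subsection{Moving Cells}\label{cells}

Throughout this subsection, either $p=1$ or the $m_i$'s are rational. Put $a_i\triangleq m_i/(m_i+\cdots+m_p)$, and take a positive integer $b$ such that $ba_i$ is an integer for $1\leq i\leq p-1$. Put
\[
\ell_i\triangleq b^{\,i+1-p},\qquad L_0\triangleq2(1+b+\cdots+b^{p-1}).
\]
Note that $L_0=2$ if $p=1$.

We first attach to each $(t_0,\ldots,t_{p-1})\in\T^p$ a partition $A_0,\ldots,A_p$ of the circle. Start from $R_0\triangleq\T$, and for $i=0,\ldots,p-1$ define
\begin{align*}
\phi_i(u)&\triangleq\frac{|R_i\cap[0,u)|}{\ell_i|R_i|}\bmod1, &
A_i(t)&\triangleq\{u\in R_i:\phi_i(u)\in[t,t+a_i)\},\\
A_i&\triangleq A_i(t_i), & R_{i+1}&\triangleq R_i\setminus A_i,
\end{align*}
where $[t,t+a_i)$ is an arc of $\T$. Finally put $A_p\triangleq R_p$. For $p=1$, $A_0$ is simply an arc of length $m_0$.

The map $\phi_i$ winds $R_i$ uniformly round the circle $1/\ell_i$ times. Hence $|A_i|=m_i$, and the partition has at most $L_0$ endpoints. By induction on $i$, $R_i$ has the period $\ell_i/b$, $\phi_i(u+\ell_i/b)=\phi_i(u)+1/b$, and $A_i(t)$ has the period $\ell_i$. Put
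\[
\psi_{i,t}\triangleq\frac{1_{A_i(t)}-a_i1_{R_i}}{\sqrt{|R_i|a_i(1-a_i)}},
\]
which also depends on $t_0,\ldots,t_{i-1}$. We need two properties of these functions.
\begin{enumerate}
\item The functions $\psi_{i,t_i}$ are an orthonormal basis of the functions that have integral zero and are constant on each cell. So for any probability measure $Q$ on $\T$,
\begin{equation}\label{parseval}
\sum_{i=0}^p\frac{(Q(A_i)-m_i)^2}{m_i}=\sum_{i=0}^{p-1}\Bigl(\int\psi_{i,t_i}\,dQ\Bigr)^2.
\end{equation}
\item For $i\geq1$, a half-open arc of length $a_i$ contains exactly $ba_i$ of any $b$ equally spaced points. Hence $\sum_{j=0}^{b-1}\psi_{i,t}(u+j\ell_{i-1})=0$, and
\begin{equation}\label{orth}
\text{$\psi_{i,t}$ is orthogonal to every function with the period $\ell_{i-1}$.}
\end{equation}
All the functions $\psi_{j,s}$ with $j<i$ have this period.
\end{enumerate}

For a continuous function $y$ on $[0,1]$ and a step function $\psi$, write $y[\psi]\triangleq\int\psi\,dy$, a finite combination of increments of $y$. Put
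\[
Y_i(t)\triangleq y[\psi_{i,t}],\qquad S_i(t)\triangleq\int_0^tY_i.
\]
We have $\|Y_i\|_\infty\leq C\|y\|_\infty$. Moreover $Y_i$ is continuous and $S_i(1)=0$. For Lipschitz $y$ this follows from $\|\psi_{i,t}-\psi_{i,s}\|_1\leq C|t-s|$ and $\int_0^1\psi_{i,t}\,dt=0$, and for other $y$ by uniform approximation. The \textit{selection driven by $y$} draws $t_0,\ldots,t_{p-1}$ successively, $t_i$ having the conditional density proportional to
\begin{equation}\label{select}
\exp\bigl\{\beta\bigl(S_i(t)-|Y_i(t)|\bigr)\bigr\}.
\end{equation}
This is a version of the equal-area rule that is stable under small changes of $y$. We set
\[
\beta\triangleq(\log n)^3,\qquad \epsilon\triangleq1/\log n,\qquad \delta\triangleq n^{-1/12},\qquad N\triangleq\lceil n^{2/3}\rceil,
\]
and divide $\T$ into $N$ equal half-open bins.

The \textit{moving cell method} splits the sample into three blocks, of sizes $n_0\triangleq\lceil n/\log n\rceil$, $n_0$ and $n_1\triangleq n-2n_0$. Its ``fallback'' is the moving interval method on the third block, with the ranks $\lfloor n_1(m_0+\cdots+m_{i-1})\rfloor$, $1\leq i\leq p$. Let $M$ be a fixed positive integer.
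\begin{description}
\item[Step 1.] Using the first block, choose a continuous nondecreasing function $H:\R\to[0,M]$. Transform the other observations to $U\triangleq H(X)\bmod1$.
\item[Step 2.] If the relative frequency of some bin in the second block differs from $1/N$ by more than $\delta/N$, use the fallback and stop.
\item[Step 3.] Let $\hat G$ be the distribution function of the histogram of the third block on the $N$ bins. Perform the selection driven by $y(u)\triangleq\sqrt{n_1}(\hat G(u)-u)$, and put $C_i\triangleq\{x:H(x)\bmod1\in A_i\}$.
\item[Step 4.] If the relative frequency of some $C_i$ in the third block differs from $m_i$ by more than $n_1^{-1/2}$, use the fallback instead.
\end{description}
Since each $t_i$ has a density, a given point of $\T$ is almost surely not an endpoint. The method therefore has at most $ML_0$ endpoints. Step 4 ensures that the following lemma always applies to the third block.

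\begin{lemm}\label{reduce}
Suppose that a random partition has at most $L$ endpoints, and that the relative frequency of each $C_i$ in a sample of size $n$ is always within $n^{-1/2}$ of $m_i$. Then, uniformly in $F$ and in such partitions,
\[
E[(n\chi^2)^2]+E[(nD_f)^2]=O(1),\qquad E|D_f-\chi^2/2|=o(n^{-1}).
\]
\end{lemm}

We call a probability \textit{negligible} if it is $O(n^{-j})$ for every $j$, uniformly in $F$ and $H$. Given $H$, let $q_1,\ldots,q_N$ be the probabilities of the bins under the law of $U$.

\begin{theo}\label{th_unif}
Let $p=1$ or let the $m_i$'s be rational. For any measurable choice of $H$ in Step 1, the moving cell method satisfies \eqref{minimax}. If $\max_j|Nq_j-1|\leq\delta/2$, the conditional probability of the fallback, given the first block, is negligible.
\end{theo}
\pf
We condition on the first block. All estimates are uniform in $F$ and $H$. By Lemma \ref{reduce}, it suffices for \eqref{minimax} to prove
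\begin{equation}\label{goal}
n_1E[\chi^2]\leq p+o(1).
\end{equation}
Step 2 is independent of the third block. If the method stops there, $\hat m_i$ has the distribution $Beta(k_i,n_1+1-k_i)$ with $k_i=n_1m_i+O(1)$, and \eqref{goal} holds.

The quantity $n_0\delta^2/N$ is of the order $n^{1/6}/\log n$. By the Chernoff bound, the probability of passing Step 2 is negligible if $\max_j|Nq_j-1|>2\delta$, and that of failing it is negligible if $\max_j|Nq_j-1|\leq\delta/2$. It remains to study Steps 3 and 4 under the assumption $\max_j|Nq_j-1|\leq2\delta$.

\textit{Gaussian approximation.} Let $G$ be the distribution function that spreads the mass $q_j$ uniformly on the $j$th bin, and put $h(u)\triangleq\sqrt{n_1}(G(u)-u)$. By \cite{KMT}, the uniform empirical process $\alpha_n$ can be coupled with a Brownian bridge $W$ so that
\[
P\bigl(\|\alpha_n-W\|_\infty>n^{-1/2}(C\log n+x)\bigr)\leq Ce^{-cx}\qquad(x>0).
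\]
Thus, outside an event of negligible probability, $y-h$ is within $n^{-1/3}$ of $W\circ G$ at the ends of the bins. It is linear on each bin, and $|G(u)-u|\leq2\delta$. The probability that $W$ varies by more than $n^{-1/25}$ on some interval of length $3\delta$ is negligible. So, except with negligible probability,
\begin{equation}\label{approx}
\|y-h-W\|_\infty\leq n^{-1/30}.
\end{equation}

\textit{The selected points are nearly roots.} As $|y'|\leq\sqrt nN$, the function $S_i-|Y_i|$ is Lipschitz with a constant at most $n^2$ for large $n$. Its maximum equals $\max S_i$, because $Y_i$ vanishes at a maximizer of $S_i$ on the circle. By \eqref{select}, the probability that $S_i(t_i)-|Y_i(t_i)|<\max S_i-\epsilon$ is at most $n^2\epsilon^{-1}e^{-\beta\epsilon/2}$. Hence, except with negligible probability,
\begin{equation}\label{near}
|Y_i(t_i)|\leq\epsilon,\qquad S_i(t_i)\geq\max S_i-\epsilon\qquad(0\leq i\leq p-1).
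\end{equation}
Then \eqref{parseval} gives $\hat G(A_i)-m_i=o(n^{-1/2})$. At most $L_0$ bins are cut by the partition, and except with negligible probability every bin has a relative frequency at most $2/N$. So the relative frequency of $C_i$ is $\hat G(A_i)+O(1/N)=m_i+o(n^{-1/2})$. The fallback in Step 4 thus has negligible probability, which proves the second assertion.

Likewise $\hat m_i=G(A_i)+O(1/N)$. By \eqref{approx} and \eqref{near}, $h[\psi_{i,t_i}]=-W[\psi_{i,t_i}]+o(1)$. Applying \eqref{parseval} to $G$, we find that, except with negligible probability,
\begin{equation}\label{loss}
\sqrt{n_1\chi^2}\leq\Bigl(\sum_{i=0}^{p-1}W[\psi_{i,t_i}]^2\Bigr)^{1/2}+o(1),
\end{equation}
where the $o(1)$ term is nonrandom.

\textit{The cost of the selection.} Let $t^*=(t_0^*,\ldots,t_{p-1}^*)$ be the selection driven by $h+W$, with the associated functions $\psi^*_{i,t}$ and $S_i^*$. Given the sample and $W$, and under \eqref{approx}, the joint densities of the two selections have the ratio $\exp\{O(\beta n^{-1/30})\}=1+o(1)$. We may therefore couple them so that they coincide with probability $1-o(1)$. We obtain an event $\mathcal E$ of probability $1-o(1)$ on which they coincide, \eqref{loss} holds, and $S_i^*(t_i^*)\geq\max S_i^*-2\epsilon$ for every $i$.

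For $i\geq1$, let $\Pi$ be the orthogonal projection onto the functions with the period $\ell_{i-1}$; it is an average of finitely many shifts. The Gaussian processes $\psi\mapsto W[\Pi\psi]$ and $\psi\mapsto W[\psi-\Pi\psi]$ are independent. The conditional law of $(t_0^*,\ldots,t_{i-1}^*)$ given $W$ depends only on the first process, while $\Pi\psi^*_{i,t}=0$ by \eqref{orth}. Consequently, given $t_0^*,\ldots,t_{i-1}^*$, the process $Z(t)\triangleq W[\psi^*_{i,t}]$ is centered Gaussian with the covariance
\[
\int\psi^*_{i,t}\psi^*_{i,s}=\frac{|[t,t+a_i)\cap[s,s+a_i)|-a_i^2}{a_i(1-a_i)}.
\]
The same is true for $i=0$ without conditioning. This law is stationary and depends only on $a_i$. The first Fourier coefficient of the covariance is a positive multiple of $\sin^2\pi a_i>0$. Lemma \ref{gauss}, with $\mu(t)=\int_0^th[\psi^*_{i,s}]\,ds$, now gives
\[
E\bigl[W[\psi_{i,t_i}]^2\,1_{\mathcal E}\bigr]\leq1+\eta(2\epsilon)=1+o(1).
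\]
By \eqref{loss}, $E[n_1\chi^21_{\mathcal E}]\leq p+o(1)$. The complement of $\mathcal E$ contributes $o(1)$ by Lemma \ref{reduce} and the Cauchy--Schwarz inequality. This proves \eqref{goal}.\QED

We are thus free to choose $H$ for the benefit of a model. Let $\{F_\theta:\theta\in\Theta\}$ be a family with $\Theta$ open in $\R^d$, $d\geq1$, and let $k\geq2$ be an integer. We use the following conditions.
\begin{description}
\item[(R$_k$)] The $F_\theta$ are distinct and have densities $g_\theta$, positive on a common open interval $\X$ and zero outside it. The derivatives $\partial_\theta^\gamma g_\theta(x)$, $0\leq|\gamma|\leq k$, are continuous on $\Theta\times\X$, and their $L^1$ norms are locally bounded in $\theta$. The Fisher information is finite, continuous and nonsingular. The space
\[
\V_\theta\triangleq\operatorname{span}\{\partial_\theta^\gamma g_\theta:0\leq|\gamma|<k\}
\]
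has a dimension $r$ that does not depend on $\theta$.
\item[(T$_k$)] (R$_k$) holds, and every $\V_\theta$ is a Chebyshev space: each nonzero member has at most $r-1$ zeros in $\X$.
\end{description}
For $k=2$ we have $r=d+1$. A minimal exponential family on $\X$, with continuous statistics and a positive continuous carrier, satisfies (R$_k$) for every $k$ in the interior of its natural parameter space. Indeed, $\V_\theta/g_\theta$ then consists of the polynomials of degree less than $k$ in the statistics.

The next lemma is classical (see \cite{KS}). The one after it gives variants of the Hobby--Rice theorem in which the cuts move monotonically.

\begin{lemm}\label{sign}
Assume (T$_k$). Let $\varphi$ be bounded and measurable with $\int\varphi v=0$ for all $v\in\V_\theta$. If $\X$ can be divided into at most $r$ intervals, on each of which $\varphi\geq0$ or $\varphi\leq0$, then $\varphi=0$ almost everywhere on $\X$.
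\end{lemm}

\begin{lemm}\label{wind}
For a continuous nondecreasing function $H$ and a Borel set $A\subset\T$, consider the equation
\begin{equation}\label{balance}
\int1_A(H(x)\bmod1)\,v(x)\,dx=|A|\int v(x)\,dx.
\end{equation}
\begin{enumerate}
\item[(a)] Assume (R$_k$), and let $K\subset\Theta$ be compact. There is an integer $M$ such that for every $\theta\in K$ some $H_\theta:\R\to[0,M]$ satisfies \eqref{balance} for all $A$ and all $v\in\V_\theta$.
\item[(b)] Assume (T$_k$). For every $\theta$ there is an $H_\theta:\R\to[0,(r+1)/2]$ that satisfies \eqref{balance} for all $A$ when $v=g_\theta$, and for all $v\in\V_\theta$ when $A$ is a half circle.
\end{enumerate}
\end{lemm}

\begin{theo}\label{th_model}
Let $p=1$ or let the $m_i$'s be rational.
\begin{enumerate}
\item[(i)] For any continuous $F_0$ there is an asymptotically minimax method with $L_0$ endpoints such that $ED(F_0)=O(n^{-j})$ for every $j$.
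\item[(ii)] Assume (R$_k$), and let $K\subset\Theta$ be compact. For some finite $L$ there is an asymptotically minimax method with $L$ endpoints such that
\[
\sup_{\theta\in K}ED(F_\theta)=O\bigl((\log n/n)^k\bigr).
\]
\item[(iii)] If (T$_k$) holds, $p=1$ and $m_0=m_1=1/2$, then we can take $L=r+1$ in (ii).
\end{enumerate}
\end{theo}
\pf
We use the moving cell method, so \eqref{minimax} follows from Theorem \ref{th_unif}. By Lemma \ref{reduce} and the Cauchy--Schwarz inequality, an event of negligible probability contributes $O(n^{-j})$ to the risk for every $j$.

For (i), take $H=F_0$ and $M=1$. Under $F_0$ we have $q_j=1/N$, and $\hat m_i=|A_i|=m_i$ unless the fallback is used.

For (ii) and (iii), note that for $\theta,\theta'\in K$,
\begin{gather}
\inf_{v\in\V_{\theta'}}\|g_\theta-v\|_1\leq C|\theta-\theta'|^k,\qquad
\|\sqrt{g_\theta}-\sqrt{g_{\theta'}}\|_2\leq C|\theta-\theta'|,\label{taylor}\\
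c|\theta-\theta'|\leq\|F_\theta-F_{\theta'}\|_\infty\leq C|\theta-\theta'|.\label{ident}
\end{gather}
The upper bounds follow from Taylor's formula with the integral remainder and the local boundedness of the information. If the lower bound failed, compactness and identifiability would give offending pairs with a common limit $\theta_0$ and a limiting unit direction $e$. Then $\int_{-\infty}^xe\cdot\partial_\theta g_{\theta_0}=0$ for all $x$, contrary to the nonsingularity of the information.

Let $\hat\theta$ minimize the supremum distance between $F_{\theta'}$ and the empirical distribution function of the first block, as $\theta'$ runs over a finite $1/n$-net of $K$. Take $H=H_{\hat\theta}$ from Lemma \ref{wind}, using (a) for (ii) and (b) for (iii). The empirical distribution function $\hat F_n$ of $n$ observations satisfies the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart},
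\begin{equation}\label{dkw}
P(\sqrt n\|\hat F_n-F\|_\infty>x)\leq2e^{-2x^2}.
\end{equation}
By this and \eqref{ident}, uniformly for $F=F_\theta$ with $\theta\in K$, we have $E|\hat\theta-\theta|^{2k}=O(n_0^{-k})$, and $|\hat\theta-\theta|\leq n^{-0.45}$ except with negligible probability.

Suppose the last bound holds. Since $U$ is uniform under $F_{\hat\theta}$, \eqref{taylor} gives $|\sqrt{q_j}-N^{-1/2}|\leq Cn^{-0.45}$. Hence $|Nq_j-1|=O(n^{1/3-0.45})=o(\delta)$, and the fallback has negligible probability. When it is not used, \eqref{balance} says that $1_{C_i}-m_i$ is orthogonal to $\V_{\hat\theta}$; in (iii) this uses the fact that $A_0$ and $A_1$ are half circles. Therefore
\[
|\hat m_i-m_i|=\Bigl|\int(1_{C_i}-m_i)g_\theta\Bigr|\leq C|\hat\theta-\theta|^k.
\]
By \eqref{chi} the risk is $O(n_0^{-k})$. Finally, in (iii) the endpoints correspond to the values in $(0,(r+1)/2)$ that equal $t_0$ modulo $1/2$. Almost surely there are $r+1$ of them.\QED

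\subsection{Lower Bounds}\label{lower}

Here the $m_i$'s are arbitrary. Part (i) below justifies the name given to \eqref{minimax}. It is a routine Bayes argument; see Yu and Chow \cite{YC} for an exact minimax theorem on the related problem of estimating $F$ itself. Parts (ii) and (iii) show that extra endpoints are indispensable.

\begin{theo}\label{th_low}
Consider any method with $L$ endpoints.
\begin{enumerate}
\item[(i)] $\liminf_n n\sup_FED(F)\geq p/2$.
\item[(ii)] If $L<2p$ and $ED(F_0)=o(n^{-1})$ for some continuous $F_0$, then $n\sup_FED(F)\to\infty$.
\item[(iii)] Assume (T$_k$) and $L<(r+1)(p+1)/2$. If $ED(F_\theta)=o(n^{1-k})$ uniformly on some nonempty open subset of $\Theta$, then $n\sup_FED(F)\to\infty$.
\end{enumerate}
\end{theo}
\pf
(i) Divide $[0,1]$ into $J$ equal intervals. Let $F$ spread the mass $q_j$ uniformly on the $j$th interval, and give $q$ the uniform prior on the simplex. Then $\hat m_i=w_i\cdot q$, where $w_i\in[0,1]^J$ is determined by $C_i$ and has at most $L$ coordinates outside $\{0,1\}$. The posterior is a Dirichlet distribution. Almost surely its mean $\bar q$ tends to the true value $q^*$, and the posterior law of $\sqrt n(q-\bar q)$ tends to $N(0,\operatorname{diag}(q^*)-q^*q^{*T})$.

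Fix such a sequence of data and decisions, and fix $i$. From any subsequence we can extract one along which $w_i\to w$ and $\sqrt n(w_i\cdot\bar q-m_i)$ has a limit in $[-\infty,\infty]$. If the limit is infinite, the posterior mean of $nm_if(\hat m_i/m_i)$ tends to infinity. Otherwise $w\cdot q^*=m_i$, and by Fatou's lemma the lower limit of this posterior mean is at least
\[
\frac{w^T\operatorname{diag}(q^*)w-m_i^2}{2m_i}\geq\frac{1-m_i}{2}-\frac{L\max_jq_j^*}{2m_i}.
\]
Sum over $i$ and apply Fatou's lemma to the Bayes risk. The result follows because $E[\max_jq_j^*]\to0$ as $J\to\infty$.

For the other parts we use a common argument. Suppose $ED(F_0)=o(n^{-1})$. Suppose also that there are $\kappa>0$ and a bounded function $w$ with $\int w\,dF_0=0$ such that
\begin{equation}\label{rigid}
P_{F_0}\Bigl(\max_i\Bigl|\int_{C_i}w\,dF_0\Bigr|\geq\kappa\Bigr)\to1.
\end{equation}
For $z>0$ put $dF^{(n)}\triangleq(1+zw/\sqrt n)\,dF_0$. The laws of $n$ observations from $F^{(n)}$ and from $F_0$ are mutually contiguous. So \eqref{rigid} and the relation $F_0(C_i)=m_i+o_p(n^{-1/2})$ also hold when the sample is drawn from $F^{(n)}$. By \eqref{chi}, $\liminf_n nED(F^{(n)})\geq z^2\kappa^2/2$. As $z$ is arbitrary, it suffices to establish \eqref{rigid}.

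(ii) Measure the line on the scale $u=F_0(x)$. Choose an interval $I\subset(0,1)$ of length $s<\min_im_i/2$ whose distance from every subset sum of the $m_i$'s exceeds $2(p+1)s$. With probability tending to one, $|F_0(C_i)-m_i|<s$ for all $i$.

On this event some cell meets $I$ in a null set. Otherwise at least $p$ endpoints lie inside $I$, and the remaining ones, at most $p-1$, divide the complement of $I$ into at most $p+1$ intervals. Each cell has measure greater than $s$, so it owns exactly one of these intervals, whose length is within $2s$ of $m_i$. Then the left end of $I$ is within $2(p+1)s$ of a subset sum, a contradiction. Hence \eqref{rigid} holds with $w=1_I/s-1$ and $\kappa=s$.

(iii) Take $\theta_0$ in the open set and put $F_0\triangleq F_{\theta_0}$. For $e\in\R^d$, the laws of the sample under $\theta_0$ and $\theta_0+e/\sqrt n$ are mutually contiguous (\cite{Vaart}, Lemma 7.6 and Theorem 7.2). So the assumption and \eqref{chi} imply that, under $F_0$,
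\[
F_{\theta_0+e/\sqrt n}(C_i)-m_i=\sum_{|\gamma|<k}\frac{e^\gamma}{\gamma!\,n^{|\gamma|/2}}\int(1_{C_i}-m_i)\,\partial_\theta^\gamma g_{\theta_0}+O(n^{-k/2})
\]
is $o_p(n^{-(k-1)/2})$. A polynomial in $e$ of degree less than $k$ is determined by its values at a suitable finite set of points. Hence, if the coordinates of $v:\X\to\R^r$ form a basis of $\V_{\theta_0}$,
\begin{equation}\label{moment}
\int(1_{C_i}-m_i)v=o_p(1)\qquad(0\leq i\leq p).
\end{equation}

Identify sets that differ by null sets, and let $\mathcal S$ be the class of subsets of $\X$ whose indicators have at most $r$ jumps. It is compact for the distance $F_0(B\triangle B')$. Since $2L<(r+1)(p+1)$, at least one cell belongs to $\mathcal S$.

For each $i$, at most two sets $B\in\mathcal S$ satisfy $\int(1_B-m_i)v=0$. Indeed, by Lemma \ref{sign} the indicator of such a set has exactly $r$ jumps. Suppose that two solutions $B,B'$ agree near the left end of $\X$, and that $1_B$ jumps no later than $1_{B'}$. Then $1_B-1_{B'}$ vanishes before the first jump of $1_B$, and does not change sign on any of the other $r$ intervals of constancy of $1_B$. Lemma \ref{sign} gives $B=B'$.

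Each of these finitely many solutions has $F_0(B)=m_i\in(0,1)$. A real vector space is not a finite union of hyperplanes, so there is a bounded $w$ with $\int w\,dF_0=0$ and $\int_Bw\,dF_0\neq0$ for all of them. By compactness there is $\kappa>0$ such that, for $B\in\mathcal S$ and any $i$, $|\int(1_B-m_i)v|\leq\kappa$ implies $|\int_Bw\,dF_0|\geq\kappa$. Now \eqref{moment} gives \eqref{rigid}.\QED

\subsection{Comparison of the bounds}\label{compare}

For two cells, the upper and lower bounds agree in the following cases.
\begin{enumerate}
\item For any $m_0$ and any single continuous $F_0$, two endpoints are necessary and sufficient for an asymptotically minimax method to have the risk $o(n^{-1})$ at $F_0$.
\item For $m_0=1/2$ and a family satisfying (T$_2$), $d+2$ endpoints are necessary and sufficient for such a method to have the risk $o(n^{-1})$ uniformly on a compact set with nonempty interior. The normal, gamma and beta families satisfy (T$_2$) by Rolle's theorem, so each of them needs exactly four endpoints.
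\end{enumerate}
For some families we obtain the best exponent for every $L\geq2$.

\begin{coro}
Let $p=1$ and $m_0=m_1=1/2$. Let
\[
g_\theta(x)\propto g(x)\exp\{\theta_1T(x)+\cdots+\theta_dT(x)^d\}\qquad(x\in\X),
\]
where $g$ is positive and continuous, $T$ is continuous and strictly increasing, and the right-hand side is integrable for $\theta$ in an open set $\Theta$. Let $K\subset\Theta$ be compact with nonempty interior. For $L\geq2$ put
\[
k\triangleq\lfloor(L-2)/d\rfloor+1.
\]
Some asymptotically minimax method with $L$ endpoints has $\sup_KED(F_\theta)=O((\log n/n)^k)$. No method with $L$ endpoints has both $\sup_FED(F)=O(n^{-1})$ and $\sup_KED(F_\theta)=o(n^{-k})$.
\end{coro}
\pf
The derivatives of order less than $j$ span the products of $g_\theta$ with the polynomials in $T$ of degree at most $d(j-1)$. So (T$_j$) holds with $r=d(j-1)+1$ for every $j\geq2$. We have $d(k-1)+2\leq L<dk+2$. For the first assertion use Theorem \ref{th_model}(iii), or the sample median if $k=1$. For the second use Theorem \ref{th_low}(iii) with $k+1$ in place of $k$.\QED

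For the normal family, $d=2$ and the exponent is $\lfloor L/2\rfloor$. The role of the fourth endpoint is easy to see. The alternating partition with the three endpoints $\nu$ and $\nu\pm\sigma\sqrt{2\log2}$ halves $N(\nu,\sigma^2)$ and is insensitive, to the first order, to both parameters. It is the only such partition, so it cannot respond to a departure from normality. A fourth endpoint yields a whole circle of such partitions, and Lemma \ref{gauss} lets us choose among them without first-order cost.

We close with the limits of these results. The logarithmic factor comes from the size of the first block, and we do not claim that it is necessary. The guarantee \eqref{minimax} concerns the main term only; we do not claim to preserve the $n^{-2}$ term of \cite{Sheena}, and the tuning constants are not meant for small samples. For $p\geq2$ our upper and lower bounds on the number of endpoints do not match. In particular, we do not know whether $2p$ endpoints suffice in Theorem \ref{th_model}(i).

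\section{Appendix}

\noindent--\textit{Proof of Lemma \ref{reduce}}--\\
We have $|\hat m_i-m_i|\leq n^{-1/2}+L\|\hat F_n-F\|_\infty$. By \eqref{dkw}, all moments of $n\chi^2$ are uniformly bounded. For any fixed $x_0>0$, $D_f\leq C\chi^2$ on the event $\min_i\hat m_i\geq x_0$. Together with \eqref{chi}, this proves the assertions for the contribution of that event.

For large $n$, every cell contains an interval holding at least $j\triangleq\lceil cn\rceil$ observations. If $\min_i\hat m_i\leq x<1$, then $j$ of the uniform variables $F(X_1),\ldots,F(X_n)$ lie in one of the intervals $[lx,(l+2)x]$, where $l$ is an integer with $0\leq l<1/x$. Hence
\[
P\bigl(\min_i\hat m_i\leq x\bigr)\leq(2/x)\,2^n(2x)^j\leq x^{j/2}\qquad(x\leq x_0)
\]
for a small $x_0$ and all large $n$. Since $f(x)$ is bounded by a power of $1/x$ near zero, the event $\min_i\hat m_i<x_0$ contributes an exponentially small amount to each expectation.\QED

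\noindent--\textit{Proof of Lemma \ref{sign}}--\\
Let the coordinates of $v$ be a basis of $\V_\theta$. The determinant $\det(v(x_1),\ldots,v(x_r))$ does not vanish on $x_1<\cdots<x_r$, so it has a constant sign there. Suppose $\varphi$ is not almost everywhere zero. After discarding and subdividing intervals, we may assume that $\varphi$ is carried by exactly $r$ ordered intervals $I_j$, does not change sign on any of them, and is nonzero on a set of positive measure in each. Multilinearity of the determinant shows that the vectors $\int_{I_j}\varphi v$ are linearly independent. But their sum is zero, a contradiction.\QED

\noindent--\textit{Proof of Lemma \ref{wind}}--\\
We construct $H_\theta$ on $\X$ and extend it by constants.

(a) By compactness it suffices to find one $M$ for a neighborhood of a given $\theta_0$. Choose $r$ of the derivatives, including $g_\theta$, that form a basis of $\V_\theta$ at $\theta_0$, and hence near $\theta_0$. Collect them in a vector $v_\theta$. By (R$_k$), $\theta\mapsto v_\theta$ is continuous in $L^1$. Change the variable to $u=\int_{-\infty}^x|v_\theta|\big/\int|v_\theta|$. Then $v_\theta\,dx=w_\theta\,du$, where $w_\theta(u)$ is bounded and jointly continuous for $\theta$ near $\theta_0$ and $0<u<1$. Below we use the maximum norm on $\R^r$ and write $\mathbf 1\triangleq(1,\ldots,1)$.

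Choose $z_1,\ldots,z_r$ such that the $w_{\theta_0}(z_j)$ are linearly independent. After a fixed linear transformation they are the unit vectors $e_j$. Take $\ell>0$ so small that the intervals $[z_j-2\ell,z_j+2\ell]$ are disjoint, lie in $(0,1)$, and $|w_\theta-e_j|\leq1/(10r)$ on the $j$th one. Divide the complement of $\bigcup_j[z_j,z_j+\ell]$ into finitely many intervals $(c_l,c_l+s_l)$ such that
\[
\sum_ls_l\times\bigl(\text{oscillation of $w_\theta$ on $(c_l,c_l+s_l)$}\bigr)\leq\ell/10.
\]
To do so, make the two extreme intervals short and use uniform continuity on the rest. The same choices work for all $\theta$ in a small neighborhood of $\theta_0$. Let $M$ be the total number of intervals, including the $[z_j,z_j+\ell]$.

For $|x|\leq2\ell$ and $0\leq t\leq1$ put
\[
\Phi(x)\triangleq\sum_{j=1}^r\int_{z_j}^{z_j+x_j}w_\theta,\qquad
\Lambda(t)\triangleq\sum_l\int_{c_l}^{c_l+ts_l}w_\theta,\qquad
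\zeta(t)\triangleq t\int_0^1w_\theta-\Lambda(t).
\]
We have $\|\Phi'-I\|\leq1/10$. So $\Phi$ is injective, its image contains the cube of radius $1.8\ell$ about the origin, and $\|(\Phi')^{-1}-I\|\leq1/9$. Also $\zeta(0)=0$, $\zeta(1)=\Phi(\ell\mathbf 1)$, and for $0<t<1$,
\[
|\zeta'(t)-\ell\mathbf 1|\leq|\Phi(\ell\mathbf 1)-\ell\mathbf 1|+|\Lambda(1)-\Lambda'(t)|\leq\ell/5.
\]
Thus $x(t)\triangleq\Phi^{-1}(\zeta(t))$ is well defined and $|x'(t)-\ell\mathbf 1|\leq\ell/3$. Each $x_j(t)$ increases strictly from $0$ to $\ell$.

As $t$ runs from $0$ to $1$, each of the $M$ intervals is therefore traversed once, by $z_j+x_j(t)$ or by $c_l+ts_l$. Give $H_\theta$ the value $i-1+t$ at the point reached at time $t$ in the $i$th interval from the left. The integral of $w_\theta$ over $\{H_\theta\bmod1\leq t\}$ is $\Phi(x(t))+\Lambda(t)=t\int_0^1w_\theta$. This is \eqref{balance} for $A=[0,t]$, and hence for all Borel sets.

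(b) After the change of variable $u=F_\theta(x)$ we may assume that $\X=(0,1)$ and $g_\theta=1$. Let the coordinates of $v$ be a basis of $\V_\theta$. The theorem of Hobby and Rice \cite{HR} states that for $r$ integrable functions on $(0,1)$ there is a function with values $\pm1$ and at most $r$ sign changes that is orthogonal to all of them. By Lemma \ref{sign} it has exactly $r$ sign changes here. So there are $0=z_0<z_1<\cdots<z_{r+1}=1$ such that the function $\varphi_0$, equal to $(-1)^j$ on $(z_j,z_{j+1})$, satisfies $\int\varphi_0v=0$. Define the compact set
\[
\Gamma\triangleq\Bigl\{x\in\prod_{j=0}^r[z_j,z_{j+1}]:\ \sum_{j=0}^r(-1)^j\int_{z_j}^{x_j}v=0\Bigr\},\qquad
\tau(x)\triangleq\sum_{j=0}^r(x_j-z_j).
\]
It contains the corners $(z_0,\ldots,z_r)$ and $(z_1,\ldots,z_{r+1})$, where $\tau$ equals $0$ and $1$ respectively.

For distinct $x,x'\in\Gamma$, subtract the two equations and apply Lemma \ref{sign}. The $r+1$ intervals between $x_j$ and $x_j'$ must all be nondegenerate and must carry alternating signs. In other words, the differences $x_j'-x_j$ are all positive or all negative. Hence $\tau$ is injective on $\Gamma$, and every point of $\Gamma$ other than the two corners lies in the interior of the box.

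At such a point $\det(v(x_1),\ldots,v(x_r))\neq0$, so the equation can be solved locally for $x_1,\ldots,x_r$ as continuous functions of $x_0$. It follows that $\tau(\Gamma)\cap(0,1)$ is open. It is also closed in $(0,1)$. To see that it is nonempty, apply the inverse function theorem at $(z_1,\ldots,z_r)$. For small $x_0>0$ it gives a solution with $x_j$ near $z_j$, and Lemma \ref{sign} again forces $x_j>z_j$ for all $j$. Thus $\tau$ is a homeomorphism of $\Gamma$ onto $[0,1]$. The coordinates $x_j(t)$ of its inverse increase strictly from $z_j$ to $z_{j+1}$.

Define $H_\theta(x_j(t))\triangleq(j+t)/2$. Since $1\in\V_\theta$, the sums of $x_j(t)-z_j$ over even $j$ and over odd $j$ are both $t/2$. Hence $H_\theta\bmod1$ is uniformly distributed under $g_\theta$. If $B$ is the inverse image of the half circle $[t/2,(1+t)/2)$, then almost everywhere
\[
2\cdot1_B-1=\varphi_0-2\sum_{j=0}^r(-1)^j1_{(z_j,\,x_j(t))},
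\]
and this function is orthogonal to $v$. The remaining half circles are the complements of these.\QED

\end{document}
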